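\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Clipped Recurrent Networks and Finite-State Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To keep their linear-transition RNNs from overflowing, Henaff, Szlam and LeCun rescale the hidden state whenever its norm exceeds a threshold. We ask what this safeguard can compute. We fix the transition matrix $V$, leave the encoder free, and allow several timesteps per input symbol. The clipped network can then track every finite automaton, for unlimited time and under small adversarial noise, if and only if a number $\gamma(V)$ exceeds $1$ and $V$ is not symmetric of rank one. Every other $V$ fails to track even parity with a positive margin. For complex-valued networks $\gamma$ is the numerical radius and there is no exceptional case. Orthogonal matrices lie exactly on the boundary. Large Gaussian matrices cross it at gain $1/\sqrt2$, where the unclipped network still forgets exponentially fast.
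\end{abstract}

\section{Introduction}

Recurrent networks with linear transitions are attractive because their memory can be read off from one matrix. The same simplicity limits them. Standard linear state-space layers cannot track general finite automata unless $\mathsf{TC}^0=\mathsf{NC}^1$ \citep{merrill}, and affine updates are poor at correcting errors in a stored state \citep{chung}. The usual remedies make the transition depend on the input \citep{grazzi}, or apply a non-linearity to each hidden unit and design the weights for the automaton \citep{omlin}.

\citet{henaff} solved two long-memory tasks with linear-transition networks (LT-RNNs), using an orthogonal matrix for one and the identity for the other. In their experiments the activations tended to explode once the largest singular value grew well past $1$, so they clipped the hidden state to a ball. Their analysis leaves this step out, and it looks harmless: it multiplies the whole state by one scalar, and it never increases the distance between two states. But it makes the recurrence non-linear. For which transition matrices does it change what the network can do?

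In this work we answer the question for finite-state tasks, for every real square matrix $V$. The encoder may be chosen freely, and each symbol is presented over several timesteps. The answer depends on a number $\gamma(V)$, which we call the clipping radius.
\begin{itemize}
\item Over all inputs, the largest sensitivity of the clipped state to the state $k$ steps earlier lies between $\gamma^k$ and $2\gamma^k$. The number $\gamma$ is at most the numerical radius, with equality for normal matrices and for complex-valued networks.
\item If $\gamma>1$ and $V$ is not symmetric of rank one, the network tracks every finite automaton under small adversarial noise. Only the encoder, decoder and initial state depend on the automaton. If also $V^2\ne0$, then $N$ states cost $O(N)$ steps per symbol and tolerate noise of order $N^{-8}$, with constants depending on $V$. For bounded inputs and polynomial noise tolerance, this number of steps is optimal in the worst case.
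\item For every other $V$, the network cannot track parity with a positive margin, even without noise.
\end{itemize}
For example, two units with $V=1.01I$ track every automaton, while no number of units with orthogonal $V$ tracks parity. The matrix $\left(\begin{smallmatrix}0&s\\0&0\end{smallmatrix}\right)$ forgets everything in two steps without clipping. With clipping it tracks every automaton exactly when $|s|>2$.

Several earlier works study related non-linearities. The closest is \citet{nowak}, who observe that saturating arithmetic lets an affine recurrence imitate ReLU units, and so simulate automata with suitably designed weights. Here there is a single radial clip and the recurrent weights are given. \citet{verzelli} normalize a reservoir to a sphere and give a sufficient condition for forgetting. Radial activations and layer normalization are known to make feedforward networks with free weights expressive \citep{ganev,ni}.

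Forgetting and vanishing gradients are traditionally bracketed by the spectral radius and the spectral norm \citep{jaeger,pascanu}. Our $\gamma$ is a joint spectral radius in the sense of \citet{rota}. Its upper bound by the numerical radius is the energy argument of the circle criterion \citep{zames}, and criteria of that kind are known to be sharp for complex systems when the feedback may be chosen freely \citep{hinrichsen}. We are not aware of an earlier exact threshold for norm clipping, or of a classification of the matrices for which it gives all finite automata.

\section{Architectures}

We write $|\cdot|$ for the Euclidean norm, $\|V\|$ for the spectral norm, $\rho(V)$ for the spectral radius, and
\[w(V)=\max\{|x^*Vx|:x\in\mathbb C^d,\ |x|=1\}\]
for the numerical radius.

\subsection{LT-RNN with activation clipping}

An LT-RNN adds an encoded input $u_t$ to $Vh_{t-1}$, where $V$ is a real $d\times d$ matrix. With categorical inputs, the encoder assigns an arbitrary vector to each category. After rescaling we may take the clipping threshold to be $1$, and the update is
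\begin{equation}\label{eq:net}
h_t=C(Vh_{t-1}+u_t+\xi_t),\qquad C(z)=\frac{z}{\max(1,|z|)}.
\end{equation}
The noise $\xi_t$ is zero unless we say otherwise. We call the argument of $C$ the preactivation. The map $C$ is $1$-Lipschitz.

For $n$ a unit vector or zero, let $P_ny=y-\ip{n}{y}n$. Let $D(y)$ be the closed ball with diameter $[0,y]$. Its boundary is
\[\Theta(y)=\{\ip{e}{y}e:|e|=1\}\cup\{0\}.\]
The vectors $P_ny$ are exactly the points of $\Theta(y)$. To obtain $q\in\Theta(y)$, take $n=(y-q)/|y-q|$, or $n=0$ if $q=y$.

\subsection{The clipping radius}

Outside the unit ball, the derivative of $C$ at $z$ is $P_{z/|z|}/|z|$. So clipping shortens a perturbation, but it also turns it, possibly toward a direction that $V$ amplifies. To measure the net effect, set
\begin{equation}\label{eq:m}
m_k=\max_{|e_0|=\dots=|e_k|=1}\ \prod_{t=1}^k|\ip{e_t}{Ve_{t-1}}|,
\qquad \gamma(V)=\lim_{k\to\infty}m_k^{1/k},
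\end{equation}
where the $e_t$ are real vectors. We call $e_0,\dots,e_k$ a chain. Splitting a chain gives $m_{j+k}\le m_jm_k$, so the limit exists and equals $\inf_k m_k^{1/k}$.

We will use the following fact twice. For any $y,z$ there is a unit vector $e$ with
\begin{equation}\label{eq:bisect}
|\ip{e}{y}\ip{e}{z}|\ge\tfrac12|y||z|.
\end{equation}
Indeed, we may assume $|y|=|z|=1$ and $\ip{y}{z}\ge0$. Then $e=(y+z)/|y+z|$ gives $(1+\ip{y}{z})/2$.

\begin{lemma}\label{lem:pair}
Let $h_t=C(z_t)$, $h_t'=C(z_t')$ for $t\geq1$, and put $\Delta_t=h_t-h_t'$. Suppose that $z_t-z_t'=V\Delta_{t-1}$ for $t\geq1$. Then
\[|\Delta_k|\le m_k\,c_1\cdots c_k\,|\Delta_0|,\qquad
c_t=\int_0^1\frac{ds}{\max(1,|sz_t+(1-s)z_t'|)}\le1.\]
\end{lemma}

\begin{proof}
Differentiate $C$ along the segment from $z_t'$ to $z_t$. Except at finitely many $s$, the derivative is the integrand above times a point of $\Theta(V\Delta_{t-1})$. By convexity, $\Delta_t\in c_tD(V\Delta_{t-1})$.

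Define seminorms by $\nu_0(x)=|x|$ and $\nu_{j+1}(x)=\max_{|e|=1}|\ip{e}{Vx}|\,\nu_j(e)$. Then $\nu_{j+1}(x)$ is the maximum of $\nu_j$ on $\Theta(Vx)$, and hence on $D(Vx)$. Therefore $\nu_j(\Delta_t)\le c_t\nu_{j+1}(\Delta_{t-1})$. Iterate this and use $\nu_k(x)\le m_k|x|$.
\end{proof}

\begin{proposition}\label{prop:gain}
The supremum, over all inputs, of the Lipschitz constant of $h_0\mapsto h_k$ is $m_k$, and
\[\gamma^k\le m_k\le2\gamma^k\qquad(k\ge1).\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:pair} bounds the supremum by $m_k$. Conversely, take an optimal chain and choose $n_t$ with $P_{n_t}Ve_{t-1}=\ip{e_t}{Ve_{t-1}}e_t$. Choose inputs so that the trajectory from $h_0=0$ has preactivations $(1+\epsilon)n_t$. The Jacobian at $0$ sends $e_0$ to a vector of length at least $(1+\epsilon)^{-k}m_k$.

We already know that $m_k\ge\gamma^k$. Take optimal chains $e_0,\dots,e_j$ and $e_0',\dots,e_k'$. Join them by replacing $e_j$ and $e_0'$ with the single vector that \eqref{eq:bisect} gives for $Ve_{j-1}$ and $V^Te_1'$. This shows $m_{j+k}\ge m_jm_k/2$. Hence $m_{jk}/2\ge(m_k/2)^j$, and letting $j\to\infty$ gives $\gamma^k\ge m_k/2$.
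\end{proof}

A complex-valued network with transition matrix $Z$ is a case of \eqref{eq:net}, with $\mathbb C^j$ regarded as $\R^{2j}$. We call the resulting $V$ the real form of $Z$.

\begin{proposition}\label{prop:radius}
We have
\[\max\{\rho(V),\ \tfrac12\|V\|,\ \tfrac12\|V+V^T\|\}\le\gamma(V)\le w(V).\]
If $V$ is normal then $\gamma(V)=w(V)=\rho(V)$. If $V$ is the real form of $Z$ then $\gamma(V)=w(Z)$.
\end{proposition}

\begin{proof}
The lower bounds follow, in order, from $\|V^k\|\le m_k$ (use zero inputs), from $m_1=\|V\|$, and from constant chains.

Given an optimal chain, put $y_0=e_0$ and $y_t=\ip{e_t}{Vy_{t-1}}e_t$. Then $|y_t|^2=\ip{y_t}{Vy_{t-1}}$ and $|y_k|=m_k$. With $Y(\theta)=\sum_{t=0}^ky_te^{it\theta}$, Parseval's identity gives
\[\sum_{t=1}^k|y_t|^2=\frac1{2\pi}\int_0^{2\pi}e^{i\theta}Y^*VY\,d\theta\le w(V)\sum_{t=0}^k|y_t|^2.\]
If $w(V)<1$, then $m_k^2\le w(V)/(1-w(V))$ for all $k$, so $\gamma\le1$. By homogeneity, $\gamma\le w$ always. Normal matrices have $w=\rho$.

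If $V$ is the real form of $Z$, it is unitarily equivalent to $Z\oplus\overline Z$, so $w(V)=w(Z)$. Take a unit vector $x$ with $x^*Zx=w(Z)e^{i\theta}$. The chain $e_t=e^{it\theta}x$ has every factor in \eqref{eq:m} equal to $w(Z)$.
\end{proof}

\section{Tasks}

\subsection{Tracking Problem}

A finite automaton has states $1,\dots,N$ and a map $f_a$ on the states for each symbol $a$ of a finite alphabet. We present $a$ to the network as $p$ successive categories $(a,1),\dots,(a,p)$. Thus the encoder assigns to $a$ a \emph{block} of $p$ input vectors. We call $p$ the \emph{slowdown}.

We say that $V$ \emph{tracks} the automaton with tolerance $\xi\ge0$ if there are such an encoder and nonempty subsets $H_1,\dots,H_N$ of the closed unit ball with two properties:
\begin{itemize}
\item the sets are at positive distance from one another;
\item the block of $a$ sends $H_i$ into $H_{f_a(i)}$, for all $a$ and $i$ and all noise with $|\xi_t|\le\xi$.
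\end{itemize}
Tracking is \emph{robust} if $\xi>0$. A network started in the set of the initial state then follows the automaton on strings of every length. Finite automata are the natural limit for noise-tolerant computation in a bounded state space \citep{casey}. The \emph{parity} automaton has two states, which the symbol $0$ fixes and the symbol $1$ exchanges.

\begin{theorem}\label{thm:main}
Let $V$ be a real square matrix.
\begin{enumerate}
\item[(a)] Suppose $\gamma(V)>1$ and $V$ is not symmetric of rank one. Then $V$ robustly tracks every finite automaton, and at the end of each block the state is the argmax of an affine decoder. If also $V^2\ne0$, this holds with slowdown at most $B_VN$, tolerance $N^{-8}/B_V$, and inputs of norm at most $2+2\|V\|$, where $B_V$ depends only on $V$.
\item[(b)] Every other $V$ fails to track parity, at any slowdown and even with $\xi=0$.
\item[(c)] If $\gamma(V)\le1$, then in any automaton that $V$ tracks robustly, a bounded number of recent symbols determines the state. If $\gamma(V)<1$, this also holds for $\xi=0$.
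\end{enumerate}
\end{theorem}

We prove (a) in the next two subsections, and (b) and (c) in Section~\ref{sec:parity}.

\subsubsection{a solution mechanism}\label{sec:mech}

Here we assume the hypotheses of (a) and $V^2\ne0$. In particular $d\ge2$.

We begin with an overview. The states of the automaton are stored along a very short segment. The input can place this segment anywhere, in particular across the unit sphere, where clipping is almost a projection onto a half-space. Such projections can turn the segment, flatten one end, or bend it. Because $\gamma>1$, a suitable sequence of turns stretches it, which repays the length lost in the other operations. Flattening removes the accumulated noise, and repeated folding takes each state to its successor. Folding is a familiar source of expressiveness in piecewise linear networks \citep{montufar}. The main work is to obtain it from a matrix that we do not choose.

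For a unit vector $n$, let $P_n^+y=y-\max(\ip{n}{y},0)n$. A \emph{routine} is a composition of one or more maps of the forms $P_nV$ and $P_n^+V$. It is \emph{linear} if it uses only the first form, where $n=0$ is allowed. One linear step can send a given $x$ to $\ip{e}{Vx}e$, for any unit vector $e$.

\begin{lemma}\label{lem:ops}
There are a unit vector $v$ and a linear functional $\ell$ with $\ell(v)=1$ such that each of the following maps on $\R^d$ is a routine:
\[x\mapsto2\ell(x)v,\qquad x\mapsto\min(\ell(x),0)v,\qquad x\mapsto-|\ell(x)|v.\]
\end{lemma}

\begin{proof}
Finitely many proper subspaces do not cover $\R^d$, so there is a unit vector $v$ with $V^2v\ne0$ and $V^Tv\ne0$.

\emph{Returning.} If $Vx\ne0$, choose a unit vector $e$ with $\ip{e}{Vx}\ne0$ and $\ip{v}{Ve}\ne0$. Two linear steps send $x$ to $\ip{e}{Vx}\ip{v}{Ve}v$, a nonzero multiple of $v$. We call this returning $x$.

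\emph{Stretching.} Let $\Lambda$ be the set of $\beta$ such that some linear routine sends $v$ to $\beta v$. It is closed under multiplication. Take an optimal chain $e_0,\dots,e_k$ with $k\ge2$, and follow the directions $v,e,e_1,\dots,e_{k-1},e',v$. By \eqref{eq:bisect}, we can choose $e$ and $e'$ so that
\[|\beta|\ge\tfrac14m_k|Vv||V^Tv|.\]
This tends to infinity with $k$, because $\gamma>1$. Rotating $e$ until it is orthogonal to $Vv$ moves $\beta$ continuously to $0$. Taking squares, we get $[0,\infty)\subseteq\Lambda$.

\emph{Collapsing.} Among linear routines that send $v$ to a nonzero multiple of itself, let $M$ have least rank. Put $y=VMv$, so that $Vy\ne0$. If $VM$ had rank at least two, we could take a unit vector $n$ in its range orthogonal to $y$. Then $P_nVM$ would have smaller rank than $M$ and would send $v$ to $y$. Returning $y$ would contradict minimality. So $VM=P_0VM$ has rank one. Returning $y$ gives a routine $x\mapsto\beta\ell(x)v$ with $\beta\ne0$ and $\ell(v)=1$. Apply it twice and stretch by $\beta^{-2}$. This shows that $x\mapsto\ell(x)v$ is a routine, and so is $x\mapsto2\ell(x)v$. It remains to build the other two maps on the line $\R v$.

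\emph{Bending.} Let $F_\lambda(t)=t$ for $t\le0$ and $F_\lambda(t)=\lambda t$ for $t\ge0$. We need $F_0$ and $F_{-1}$. Now put $y=Vv$, take $q\in\Theta(y)$ with $q\ne y$, and let $n=(y-q)/|y-q|$. Since $\ip{n}{y}>0$,
\[P_n^+V(tv)=\begin{cases}ty,&t\le0,\\ tq,&t\ge0.\end{cases}\]
Call $\lambda$ \emph{available} if, for some such $q$, a linear routine $M$ has $My=\alpha v$ and $Mq=\lambda\alpha v$ with $\alpha\ne0$. Then $MP_n^+V$ sends $tv$ to $\alpha F_\lambda(t)v$. Taking $q=0$ and returning $y$ shows that $0$ is available. We claim that for some $\delta>0$, all but finitely many $\lambda\in[-\delta,1+\delta]$ are available.
\begin{itemize}
\item Suppose $V=v_1v_2^T$ has rank one, with $|v_2|=1$. Then $\ip{v_2}{y}\ne0$ because $Vy\ne0$. Also $y$ is not parallel to $v_2$, because $V$ is not symmetric. We have $Vq=\lambda Vy$ with $\lambda=\ip{v_2}{q}/\ip{v_2}{y}$. As $q$ ranges over $\Theta(y)$, this ratio covers the interval with center $1/2$ and radius $|y|/(2|\ip{v_2}{y}|)>1/2$. The routine that returns $y$ begins with $V$, so every $\lambda\ne1$ in this interval is available.
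\item Suppose $V$ has rank at least two. The sphere $\Theta(y)$ has a nonzero point on every line through $0$ that is not orthogonal to $y$. So we can choose $q$ with $Vq\notin\R Vy$ and $V^2q\ne0$. Let $n_\lambda$ be a unit vector along $Vq-\lambda Vy$, and put $r_\lambda=P_{n_\lambda}Vy\ne0$. Then $P_{n_\lambda}Vq=\lambda r_\lambda$. The vectors $r_\lambda$ lie in the plane spanned by $Vy$ and $Vq$, and no two are parallel. Since $V$ does not vanish on this plane, $Vr_\lambda=0$ for at most one $\lambda$. For every other $\lambda$, return $r_\lambda$.
\end{itemize}
For an available $\lambda<0$, the linear routines $MP_0V$ and $MP_nV$ show that $\alpha$ and $\lambda\alpha$ lie in $\Lambda$. One of them is negative, so $\Lambda=\R$. We can therefore normalize $\alpha$ to $1$ for every available $\lambda$. Finally, choose an available $\lambda>1$, and then $j$ so large that $-\lambda^{-j}$ is available. Applying $F_\lambda$ $j$ times and then $F_{-\lambda^{-j}}$ gives $F_{-1}$.
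\end{proof}

Next we check that the network can run a routine. We write its state as $o+\eta x$, where $o$ is a reference point and $\eta$ is small. The update \eqref{eq:net} makes sense for any starting point in $\R^d$.

\begin{lemma}\label{lem:run}
For each routine $\Phi$ there is a constant $B$ with the following property. Let $R\ge1$, $0<\eta\le1/(BR)$ and $|o|\le2$. There are inputs of norm at most $2+2\|V\|$, one for each step of $\Phi$, that send every $o+\eta x$ with $|x|\le R$ to a point $o'+\eta x'$ with
\[|x'-\Phi(x)|\le B\eta R^2,\]
under any noise of size at most $(\eta R)^2$. Here $o'$ is the vector $n$ of the last step of $\Phi$.
\end{lemma}

\begin{proof}
For a unit vector $n$ and $|z|\le1/2$ we have $|n+z|=1+\ip{n}{z}+O(|z|^2)$. Hence
\[C(n+z)=n+P_n^+z+O(|z|^2).\]
For the step $P_n^+V$, use the input $n-Vo$. For $P_nV$ with $|n|=1$, use $(1+\eta\|V\|R)n-Vo$, and note that $P_n^+(Vx+\|V\|Rn)=P_nVx$. For $P_0V$, use $-Vo$, so that nothing is clipped. In each case the new reference point is $n$, and the error in $x$, including the noise, is $O(\eta R^2)$. The routine has a fixed number of steps, each $\|V\|$-Lipschitz. The lemma follows by induction, enlarging $R$ by a constant factor at each step.
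\end{proof}

We now describe the block for an arbitrary map $f$ of $\{1,\dots,N\}$, first as a sequence of operations on a scalar $t$. To \emph{cap at $c$} is to apply $t\mapsto\min(t,c)$. To \emph{fold at $c$} is to apply $t\mapsto c-|t-c|$. Both fix everything to the left of $c$.

Let $L$ be a power of two with $8N\le L<16N$, and let $I_i=[iL-1,iL+1]$. We run stages $i=N,\dots,1$. Before stage $i$, the intervals $I_1,\dots,I_i$ have not moved, and each $I_j$ with $j>i$ has been collapsed to the point $iL-3N+f(j)$. Stage $i$ is as follows.
\begin{itemize}
\item Cap at $iL-1$. This collapses $I_i$ to a point. Everything else is at most $iL-2N$ and does not move.
\item Fold at the midpoint of $iL-1$ and $iL-3N+f(i)$. The midpoint is at least $iL-3N/2$, so only the new point moves. It lands at $iL-3N+f(i)$.
\item Fold at $iL-3N$. The collapsed points move to $iL-3N-f(j)\ge iL-4N$.
\item Fold at $iL-3N-L/2$, which lies between $(i-1)L+1$ and $iL-7N$. The collapsed points move to $(i-1)L-3N+f(j)$, and $I_1,\dots,I_{i-1}$ still have not moved.
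\end{itemize}
After the last stage, add $3N$ and double $\log_2L$ times. Each $I_i$ has now been sent to the single point $f(i)L$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) when $V^2\ne0$]
Replacing $x$ by $x+cv$ and $o$ by $o-\eta cv$ does not change the state, so translations are free. By Lemmas~\ref{lem:ops} and~\ref{lem:run}, each operation above is carried out on $t=\ell(x)$ in a bounded number of steps. The sequence of routines is the same for every $f$, so all blocks have a common length $p=O(N)$. They all end with a doubling, so they share a final reference point $o$, which we also use as the initial one. Put
\[H_i=\{o+\eta x:|x-iLv|\le1/\|\ell\|\}\cap\{|h|\le1\}.\]
On $H_i$ we have $\ell(x)\in I_i$. Since $\|\ell\|\ge1$, the sets are at positive distance.

Take $R=3NL$. Compare the actual $x$ with $tv$, where $t$ follows the exact scalar operations from the initial value of $\ell(x)$. While $|x-tv|\le1$, every translated argument $x-cv$ has norm at most $R$. For $\eta R\leq1$, all reference points have norm at most $2$. Each exact routine depends only on $\ell(x)$, and running it adds an error $O(\eta R^2)$. Caps and folds are $1$-Lipschitz in $t$, and the doublings multiply errors by at most $L$ in total. By induction, the error is always
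\[O(NL\eta R^2)=O(\eta N^6).\]
Let $\eta$ be a sufficiently small multiple of $N^{-6}$, depending on $V$. Then the error is at most $1/\|\ell\|$, so the block of $f$ sends $H_i$ into $H_{f(i)}$. Applying the block of the identity to $o+\eta iLv$ shows that $H_i$ is nonempty. The tolerance is $(\eta R)^2$, which has order $N^{-8}$. The decoder picks the nearest of the points $o+\eta iLv$, and this is an argmax of affine functions of $h$.
\end{proof}

\subsubsection{a mechanism for square-zero transitions}

When $V^2=0$ the bending step fails, because the next multiplication by $V$ erases the unbent half of the segment. We fold with the curvature of the sphere instead. This gives $t^2$ in place of $|t|$, so we need a different scalar construction.

\begin{lemma}\label{lem:squares}
For every map $f$ of $\{1,\dots,N\}$ there is a composition $\phi_f$ of affine maps and squarings with $\phi_f(i)=f(i)$ and $\phi_f'(i)=0$ for all $i$. The number of maps of each kind depends only on $N$.
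\end{lemma}

\begin{proof}
We first show that $N-1$ squarings, with affine maps between them, can send any $x_1<\dots<x_N$ to any target $y^0\in\R^N$. Let $y$ range over the closed unit ball about $y^0$, and let $\epsilon>0$ be small. For $k=N-1,\dots,0$ we arrange that
\begin{itemize}
\item the points $1,\dots,k$ are at $x_1',\dots,x_k'$, and each point $j>k$ is at $z+\epsilon\kappa y_j+O(\epsilon^2)$;
\item all positions and the numbers $z,\kappa$ are continuous in $y$;
\item as $\epsilon\to0$, the numbers $x_i',z,\kappa$ converge, uniformly in $y$, to constants satisfying $x_1'<\dots<x_k'<z$ and $\kappa\ne0$.
\end{itemize}
For $k=N-1$, take $z=x_N-\epsilon y_N$ and $\kappa=1$. To pass from $k$ to $k-1$, apply $t\mapsto-(t-c)^2$ with $c=(x_k'+z+\epsilon\kappa y_k)/2$. The point $x_k'$ has the same image as $z+\epsilon\kappa y_k$, and the map is increasing to the left of $c$. So the conditions hold again, with $-(z-c)^2$ and $-2(z-c)\kappa$ in place of $z$ and $\kappa$.

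At $k=0$, apply $t\mapsto(t-z)/(\epsilon\kappa)$. The vector of final positions is a continuous function $G(y)=y+O(\epsilon)$. For small $\epsilon$, the map $y\mapsto y^0+y-G(y)$ sends the ball into itself. By Brouwer's theorem it has a fixed point, and there $G(y)=y^0$.

Now start from $1,\dots,N$. For each $i$ in turn, send the points to distinct nonnegative numbers with the $i$th at $0$, and square. The points stay distinct, and the derivative at $i$ becomes zero. Finally send the points to $f(1),\dots,f(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) when $V^2=0$]
Let $s=\|V\|$. Split a complex unit vector as $x=x_1+x_2$, with $x_1\in\ker V$ and $x_2\perp\ker V$. Since $Vx\in\ker V$, we have $|x^*Vx|=|x_1^*Vx_2|\le s/2$. By Proposition~\ref{prop:radius}, $\gamma=s/2$, so $s>2$.

Take unit singular vectors with $Vv_2=sv_1$ and $V^Tv_1=sv_2$. Then $Vv_1=0$, $V^Tv_2=0$ and $v_1\perp v_2$. So $V$ preserves both their plane and its orthogonal complement. We use inputs in this plane, and at first there is no noise. The next state then depends only on $\tau=\ip{v_2}{h}$.

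Fix $1<\mu<s/2$. Write $\tau=\tau_0+z$, where $\tau_0$ is a reference value, and use the input
\[\frac{s}{2\mu}(\cos\theta\,v_1+\sin\theta\,v_2)-s\tau_0v_1.\]
For small $z$ the preactivation is outside the unit ball. The new value of $\tau$ is $\sin\theta+A_\theta(z)$, where
\[A_\theta(z)=\sin\theta\left[(1+4\mu z\cos\theta+4\mu^2z^2)^{-1/2}-1\right]=-\mu\sin(2\theta)z+O(z^2),\]
uniformly in $\theta$. We take $\sin\theta$ as the new reference value.

Say that $\phi$ is \emph{implemented} if, for all small $\eta$, some sequence of these steps sends the offset $\eta t$ to $\eta\phi(t)+O(\eta^2)$, uniformly for bounded $t$. Compositions of implemented polynomials are implemented. A single step gives any slope in $[-\mu,\mu]$, and constants are absorbed in the reference value. So every affine map with slope in $[-\mu^j,\mu^j]$ is implemented in exactly $j$ steps, for $j\geq1$.

To implement squaring, start with $A_{\pi/2}(\eta t)=-2\mu^2\eta^2t^2+O(\eta^4)$. Then apply $A=A_{-\pi/4}$ a total of $k$ times, where $k$ is least with $2\mu^{k+2}\eta\ge1$. Since $A(z)=\mu z(1+O(|z|))$, multiplying the relative errors and summing a geometric series gives
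\[A^k(z)=\mu^kz\,(1+O(\mu^k|z|)),\]
uniformly in $k$ while $\mu^k|z|$ is small. This is the usual estimate behind Koenigs linearization. A last step of slope $-1/(2\mu^{k+2}\eta)\in[-1,0)$ gives $\eta t^2+O(\eta^2)$.

Thus the finitely many polynomials $\phi_f$ of Lemma~\ref{lem:squares} are implemented, with a common number of steps for each $\eta$. Append the same step of slope $1$ to each, so that they share a final reference value $\tau_0$, and use this as the initial one too. Since $\phi_f'(i)=0$, there is $0<r<1/4$ such that every $\phi_f$ sends $[i-r,i+r]$ into $[f(i)-r/2,f(i)+r/2]$. Fix $\eta$ so small that the block of $f$ sends $J_i=\tau_0+\eta[i-r,i+r]$ into the interior of $J_{f(i)}$.

Now allow noise of size $\xi$, and let $h^\perp$ be the component of $h$ orthogonal to the plane. The vector $h_t^\perp$ equals $Vh_{t-1}^\perp+\xi_t^\perp$ times a factor in $(0,1]$. Since $V^2=0$, we get $|Vh_t^\perp|\le s\xi$ after every step. Put
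\[H_i=\{h:|h|\le1,\ \ip{v_2}{h}\in J_i,\ |Vh^\perp|\le s\xi\}.\]
Starting in $H_i$, the terms $Vh_{t-1}^\perp+\xi_t$ perturb each step of the planar system by at most $(s+1)\xi$. The blocks are now fixed and each step is Lipschitz. So for small $\xi>0$ the block of $f$ sends $H_i$ into $H_{f(i)}$. The block of the identity shows that the sets are nonempty. The decoder picks the interval $J_i$ whose center is nearest to $\ip{v_2}{h}$.
\end{proof}

\subsubsection{the cost of the mechanism}

For fixed $V$, the slowdown $O(N)$ cannot be improved with bounded inputs and polynomial tolerance.

\begin{proposition}
Consider the automaton on $N$ states with one symbol for each of the $N^N$ maps. If it is tracked in dimension $d$ with tolerance $\xi>0$ and inputs of norm at most $B$, then
\[p\ge\frac{N\log N}{d\log(1+2B/\xi)}.\]
\end{proposition}

\begin{proof}
The blocks of two different maps must differ by more than $\xi$ at some step, since otherwise noise could turn one into the other. Give $(\R^d)^p$ the norm $\max_t|u_t|$. The balls of radius $\xi/2$ about the blocks are disjoint and lie in a ball of radius $B+\xi/2$. Comparing volumes gives $N^N\le(1+2B/\xi)^{dp}$.
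\end{proof}

\subsection{Parity Problem}\label{sec:parity}

When $\gamma\le1$, the contraction caused by clipping can never be repaid. A network that remembers a bit forever therefore has a finite budget for clipping. We choose an input that uses up the budget, after which the network is linear.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose $V$ tracks parity with sets $H_1,H_2$ at distance $\delta>0$. By continuity, we may replace the sets by their closures.

First let $\gamma\le1$. Start one trajectory in each set, and feed both the same string $\omega$. Let $c(\omega)$ be the product of the factors $c_t$ in Lemma~\ref{lem:pair}. The trajectories end in different sets. Since $m_k\le2$ and $|\Delta_0|\le2$, we have $c(\omega)\ge\delta/4$. Hence $c_*=\inf_\omega c(\omega)$ is positive.

The two preactivations are never more than $2\|V\|$ apart. So for each $\epsilon>0$ there is $\kappa\in(0,1)$ such that $|z_t|\ge1+\epsilon$ implies $c_t\le1-\kappa$. Choose $\omega$ with $(1-\kappa)c(\omega)<c_*$, and let $g_\epsilon$ be the state of the first trajectory after $\omega$. By the definition of $c_*$, every continuation from $g_\epsilon$ has all its preactivations of norm less than $1+\epsilon$. Let $g\in H_1\cup H_2$ be a limit point of $g_\epsilon$ as $\epsilon\to0$. By continuity, no string causes any clipping from $g$.

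The state reached from $g$ by $a_1\cdots a_k\in\{0,1\}^k$ thus has the form $b_0+\sum_{j=1}^ka_jb_j$, with vectors $b_j$ independent of the string. Changing one symbol changes the parity, so $|b_j|\ge\delta$ for $j\geq1$. Comparing a string with its complement gives $|\sum_j\pm b_j|\le2$ for all choices of signs. Averaging the square over the signs gives $k\delta^2\le4$, which is false for large $k$.

Now let $V=\lambda ee^T$ with $|e|=1$. The next state depends only on $\tau=\ip{e}{h}$. The map $C$ is a projection onto a convex set, so $\ip{C(z)-C(z')}{z-z'}\ge0$. Hence every step acts on $\tau$ by a nondecreasing map if $\lambda>0$, and by a nonincreasing map if $\lambda<0$. The string $01$ takes $2p$ steps, so it acts by a nondecreasing map of $[-1,1]$. Under repetitions of $01$, the values of $\tau$ form a monotone sequence and converge. By continuity the hidden states converge too. But they must alternate between $H_1$ and $H_2$.
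\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Feed the same string to trajectories started in any two of the sets. If $\gamma<1$, their distance after $k$ steps is at most $4\gamma^k$. If $\gamma\le1$ and $\xi>0$, choose $0<\epsilon<1$ with $2\epsilon\|V\|\le\xi$, and give the first trajectory the noise $-\epsilon V\Delta_{t-1}$. Lemma~\ref{lem:pair} applies with the matrix $(1-\epsilon)V$, so the distance is at most $4(1-\epsilon)^k$. In either case, every string beyond a fixed length sends both trajectories to the same set.
\end{proof}

\subsection{Real-Time Tracking and the Variable Length Copy Problem}

The slowdown can be exchanged for a finite window on the input.

\begin{corollary}\label{cor:window}
Let $\gamma(V)>1$, with $V$ not symmetric of rank one. For every finite automaton there is a $p$ such that the clipped network outputs the current state at every timestep, reading one symbol per step and tolerating some positive noise, provided that the encoder and a non-linear decoder may use $t\bmod p$ and the last $2p$ symbols. If $V^2\ne0$, then $p\le B_VN$.
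\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(a) to the automaton with all $N^N$ maps, and let $p$ be the slowdown. At times $kp+1,\dots,(k+1)p$, feed the block of the composite map $f$ of the symbols at times $(k-1)p+1,\dots,kp$. For $k=0$ the window is padded and $f$ is the identity.

Partway through this block, the states reachable from $H_i$ and $H_j$ are disjoint whenever $f(i)\ne f(j)$, because the rest of the block sends them to different sets. So the hidden state, the window and $t\bmod p$ determine the state of the automaton at time $kp$. The later symbols are all in the window.
\end{proof}

In the variable length copy problem of \citet{henaff}, the network reads $S$ symbols from an alphabet of size $K\ge2$, and repeats them when a delimiter arrives at an unknown time. They did not know an LT-RNN solution of size bounded in the delay. An automaton solves the task by storing first the prefix read so far and then the suffix still to be written. This takes at most $4K^S$ states. Hence two clipped units with $V=(1+\epsilon)I$ solve it robustly for all delays at once. They use either a slowdown or a window of size $O_\epsilon(K^S)$, so this is not a solution in the original format of one step per symbol with a memoryless encoder.

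\section{Impact of Initialization}

We now locate some standard transition matrices relative to the threshold. Call $V$ \emph{universal} if it robustly tracks every finite automaton, with slowdown allowed.

\subsection{Orthogonal, Identity and Complex Transitions}

If $Q$ is orthogonal, then $\gamma(gQ)=|g|$ by Proposition~\ref{prop:radius}. For $d\ge2$, the matrix $gQ$ is therefore universal exactly when $|g|>1$. The identity and random orthogonal initializations behave in opposite ways on the copy and adding tasks, but both lie on this boundary. Neither tracks parity, and each becomes universal after an arbitrarily small dilation.

The real form of a complex matrix has even rank, so the exceptional case cannot occur.

\begin{corollary}
A clipped complex-valued LT-RNN with transition matrix $Z$ is universal if and only if $w(Z)>1$.
\end{corollary}

\subsection{Gaussian Transitions}

\begin{corollary}
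Fix $g>0$, and let $V$ have independent real $N(0,g^2/d)$ entries. Then $\gamma(V)\to\sqrt2\,g$ in probability as $d\to\infty$. With probability tending to one, $V$ is universal if $g>1/\sqrt2$, and the clipped network forgets its initial state exponentially fast under all inputs if $g<1/\sqrt2$.
\end{corollary}

\begin{proof}
Put $V_\theta=(e^{i\theta}V+e^{-i\theta}V^T)/2$. We use the edge theorem for Wigner matrices \citep[Chapter 5]{bai}. It states that if a Hermitian matrix $X$ has independent centered entries on and above the diagonal, with one fixed law on the diagonal and one of variance $\sigma^2$ above it, both with finite fourth moments, then $\|X\|/\sqrt d\to2\sigma$. For $X=\sqrt d\,V_\theta$ we have $\sigma^2=g^2/2$. So $\|V_\theta\|\to\sqrt2\,g$ for each $\theta$.

Since $x^*V_\theta x=\mathrm{Re}(e^{i\theta}x^*Vx)$, Proposition~\ref{prop:radius} gives, for every $J\ge3$,
\[\|V_0\|\le\gamma(V)\le w(V)\le\frac{\max_{1\le j\le J}\|V_{2\pi j/J}\|}{\cos(\pi/J)}.\]
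Let $d\to\infty$ and then $J\to\infty$. The matrix $V$ is almost surely invertible, so Theorem~\ref{thm:main} and Proposition~\ref{prop:gain} give the remaining claims.
\end{proof}

For these matrices, $\rho(V)\le g+o(1)$ \citep{geman} and $\|V\|\to2g$ \citep{bai}. Thus neither traditional quantity locates the transition. For $1/2<g<1/\sqrt2$ the spectral norm exceeds $1$, but the clipped network forgets. For $1/\sqrt2<g<1$ the unclipped network forgets, but the clipped one is universal.

\section{Conclusion}

We determined exactly which transition matrices let a clipped LT-RNN track all finite automata, given a free encoder and several steps per symbol. Apart from symmetric matrices of rank one, noise-tolerant networks fall into two classes. Those with $\gamma\le1$ can track only functions of a bounded window, and those with $\gamma>1$ can track any automaton. The same number gives the worst-case sensitivity over any time span to within a factor of two.

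These results concern what a network can represent. The mechanisms need finely tuned inputs of the same order as the clipping threshold, and we do not claim that gradient descent finds them. For a general real matrix we have bounds on $\gamma$ and the approximation $2^{-1/k}m_k^{1/k}\le\gamma\le m_k^{1/k}$, but no closed formula. It also remains to describe what a clipped network can track with one step per symbol and no window.

\begin{thebibliography}{99}

\bibitem[Bai and Silverstein(2010)]{bai}
Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.

\bibitem[Casey(1996)]{casey}
M.~Casey. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. \emph{Neural Computation}, 8, 1996.

\bibitem[Chung et~al.(2026)]{chung}
J.~Chung, H.~Choi, and S.~J. Kim. Rethinking state tracking in recurrent models through error control dynamics. arXiv:2605.07755, 2026.

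\bibitem[Ganev et~al.(2021)]{ganev}
I.~Ganev, T.~van Laarhoven, and R.~Walters. Universal approximation and model compression for radial neural networks. arXiv:2107.02550, 2021.

\bibitem[Geman(1986)]{geman}
S.~Geman. The spectral radius of large random matrices. \emph{Annals of Probability}, 14, 1986.

\bibitem[Grazzi et~al.(2025)]{grazzi}
R.~Grazzi, J.~Siems, A.~Zela, J.~Franke, F.~Hutter, and M.~Pontil. Unlocking state-tracking in linear RNNs through negative eigenvalues. In \emph{ICLR}, 2025.

\bibitem[Henaff et~al.(2016)]{henaff}
M.~Henaff, A.~Szlam, and Y.~LeCun. Recurrent orthogonal networks and long-memory tasks. In \emph{ICML}, 2016. arXiv:1602.06662.

\bibitem[Hinrichsen and Pritchard(1992)]{hinrichsen}
D.~Hinrichsen and A.~J. Pritchard. Destabilization by output feedback. \emph{Differential and Integral Equations}, 5, 1992.

\bibitem[Jaeger(2001)]{jaeger}
H.~Jaeger. The ``echo state'' approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

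\bibitem[Merrill et~al.(2024)]{merrill}
W.~Merrill, J.~Petty, and A.~Sabharwal. The illusion of state in state-space models. In \emph{ICML}, 2024.

\bibitem[Mont\'ufar et~al.(2014)]{montufar}
G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio. On the number of linear regions of deep neural networks. In \emph{NIPS}, 2014.

\bibitem[Ni et~al.(2024)]{ni}
Y.~Ni, Y.~Guo, J.~Jia, and L.~Huang. On the nonlinearity of layer normalization. In \emph{ICML}, 2024.

\bibitem[Nowak et~al.(2026)]{nowak}
F.~Nowak, R.~Cotterell, and R.~Boumasmoud. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765, 2026.

\bibitem[Omlin and Giles(1996)]{omlin}
C.~W. Omlin and C.~L. Giles. Constructing deterministic finite-state automata in recurrent neural networks. \emph{Journal of the ACM}, 43, 1996.

\bibitem[Pascanu et~al.(2013)]{pascanu}
R.~Pascanu, T.~Mikolov, and Y.~Bengio. On the difficulty of training recurrent neural networks. In \emph{ICML}, 2013.

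\bibitem[Rota and Strang(1960)]{rota}
G.-C. Rota and G.~Strang. A note on the joint spectral radius. \emph{Indagationes Mathematicae}, 22, 1960.

\bibitem[Verzelli et~al.(2019)]{verzelli}
P.~Verzelli, C.~Alippi, and L.~Livi. Echo state networks with self-normalizing activations on the hyper-sphere. \emph{Scientific Reports}, 9, 2019. arXiv:1903.11691.

\bibitem[Zames(1966)]{zames}
G.~Zames. On the input-output stability of time-varying nonlinear feedback systems, Parts I and II. \emph{IEEE Transactions on Automatic Control}, 11, 1966.

\end{thebibliography}

\end{document}
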